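# Sum-of-Max Partition under a Knapsack Constraint: A Short Proof of the Linear Time Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting a sequence into batches is a basic task in scheduling and data transmission. We consider the following version. Each of $n$ items has a nonnegative weight $w_i$ and a nonnegative parameter $s_i$. The sequence is to be cut into intervals of weight at most $w_0$, each paying for its largest $s_i$, at minimum total cost.

Jin, Zhang and Zhang solved this problem in $O(n)$ time, with arithmetic at unit cost. We give a simpler algorithm and proof. An interval is closed only when the next item does not fit or is at least as large as all items in the interval. A single monotonic queue, divided into runs, then suffices, and correctness follows from one extremal argument. The same argument gives their $O(nk)$ bound for $k$ types of agents.

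**Keywords:** Sequence Partition, Dynamic Programming Speed Up, Monotonic Queue.

## 1. Introduction

Partitioning a sequence is a classical use of dynamic programming, and much work has gone into speeding up the resulting recurrences [1, 2, 3]. This paper revisits the following problem from [1].

> **Sequence partition.** The input consists of a threshold $w_0$ and items $1,\dots,n$ with weights $w_i$ and parameters $s_i$, all nonnegative. Write $W_{a,b}=w_a+\dots+w_b$ and $S_{a,b}=\max\{s_a,\dots,s_b\}$. A partition into intervals is *feasible* if each of its intervals $[a,b]$ has $W_{a,b}\le w_0$. Its *cost* is the sum of $S_{a,b}$ over these intervals. Find a feasible partition of $[1,n]$ of minimum cost.

Let $F[t]$ be the optimal cost for $[1,t]$, or $\infty$ if there is no feasible partition. Then $F[0]=0$ and

$$F[t]=\min_{1\le j\le t}\{F[j-1]+S_{j,t}\mid W_{j,t}\le w_0\}. \tag{1}$$

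The main result of [1] is that $F[1],\dots,F[n]$ and an optimal partition can be computed in $O(n)$ time. Our contribution is a simpler proof of this result. Throughout, additions, subtractions and comparisons take constant time.

The difficulty in (1) is to maintain the smallest of the sums $F[j-1]+S_{j,t}$, which expire at one end of the window and change at the other. We avoid this task altogether. If the next item fits into the current interval and is smaller than its maximum, the interval can take that item for free, so there is no reason to cut there. We therefore evaluate a sum only when it is about to expire or its maximum is about to be replaced. The sums are never stored or kept in order. The candidates $j$ are compared only by the cost paid *before* item $j$. This cost never changes, so an ordinary monotonic queue can hold them.

### 1.1. Motivations and applications

The problem describes a machine that processes consecutive jobs in batches of bounded size, where a batch lasts as long as its longest job. It also describes placing books, in order, on shelves of fixed width so as to minimize the total height [4]. A choice among several kinds of machine leads to the extension in subsection 2.3. See [1] for applications to cargo delivery and telecommunication.

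### 1.2. Related work

Gordon [4] described an $O(n\log n)$ time solution of the bookshelf formulation. Jin, Zhang and Zhang [1] obtained $O(n)$ time. They first restrict (1) to the "s-maximal" options and one boundary option. A preprocessing pass counts how often each option will be renewed, which classifies the options as patient or impatient. The two classes are then maintained under opposite dominance rules. They also studied partitions of trees, which we do not consider. Luo, Zhu and Jin [5] gave an $O(n\log n)$ time algorithm for partitioning a tree into chains.

The shortest other route known to us is programming contest folklore. We recall it from solutions of the problem *Cut the Sequence* (POJ 3017) and do not know its originator. It keeps the s-maximal options, the boundary option and the renewals, and stores the sums in a double-ended queue supporting find-min. Gajewska and Tarjan [6] implemented this structure in constant time per operation. Its simplest version uses two stacks with running minima, a rebalancing step and an amortized analysis of that step. Our proof needs neither the reduction to s-maximal options nor this structure, and it uses no classification or preprocessing pass.

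Our tools are standard. Discarding dominated candidates from a sliding window goes back at least to the pagination algorithm of Larmore and Hirschberg [2]. Grouping candidates that share a maximum appears in [4, 5]. Mu, Chiang and Lyu [3] used a queue of lists, glued at one end and chopped at the other, for other partition problems. What we add is the rule for closing intervals and the proof that these tools then suffice. No cited result is used below.

## 2. A linear time algorithm for the partition problem

### 2.1. An algorithm that closes intervals late

Append a dummy item with $w_{n+1}=\infty$ and $s_{n+1}=0$. The algorithm fills an array $D[1],\dots,D[n+1]$, where $D[i]$ is the cost of the best partition of $[1,i-1]$ that it finds. This partition need not be optimal.

We keep a queue $Q$ of indices, called *options*, in increasing order from head to tail. Option $j$ stands for an unfinished interval starting at $j$. It carries a *label*, which will be the largest parameter in that interval so far. All options with the same label form a *run*. To *try* option $j$ in round $i$ means to set

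$$D[i]\leftarrow\min\{D[i],\ D[j]+\mathrm{label}(j)\}.$$

> **Algorithm 1.** Start with $Q$ empty, $D[1]=0$ and $D[2]=\dots=D[n+1]=\infty$. In round $i=1,\dots,n+1$:
>
> 1. While $Q$ is nonempty and its head $j$ has $W_{j,i}>w_0$, try $j$ and remove it.
> 2. Try the first option of every run with label at most $s_i$.
> 3. While $Q$ is nonempty and its tail $j$ has $D[j]\ge D[i]$, remove $j$.
> 4. If $w_i\le w_0$, append $i$ to $Q$, and merge it with all runs of label at most $s_i$ into one run with label $s_i$.

Table 1 shows an example.

| $i$ | $s_i$ | Tried in Step 1 | Tried in Step 2 | $D[i]$ | $Q$ after round $i$ |
|---|---|---|---|---|---|
| 1 | 2 | | | 0 | $(1)_2$ |
| 2 | 1 | | | $\infty$ | $(1)_2\ (2)_1$ |
| 3 | 3 | | 1, 2 | 2 | $(1,3)_3$ |
| 4 | 6 | 1 | 3 | 3 | $(3,4)_6$ |
| 5 | 4 | | | $\infty$ | $(3,4)_6\ (5)_4$ |
| 6 | 5 | 3 | 5 | 8 | $(4)_6\ (6)_5$ |
| 7 | 0 | 4, 6 | | 9 | empty |

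*Table 1: Algorithm 1 for $n=6$, unit weights and $w_0=3$. Parentheses enclose runs, and subscripts are labels. The partition found is $[1,3],[4,6]$.*

### 2.2. Correctness and running time

**Lemma 1.** *After round $i$, every option $j$ in $Q$ has $W_{j,i}\le w_0$ and label $S_{j,i}$. Moreover, $D$ increases along $Q$ from head to tail.*

*Proof.* We use induction on $i$. The options with $W_{j,i}>w_0$ form a prefix of $Q$, so Step 1 removes exactly these. If $w_i>w_0$, the round ends with $Q$ empty. Otherwise, Step 4 turns each label $S_{j,i-1}$ into $\max\{S_{j,i-1},s_i\}=S_{j,i}$ and gives $i$ the label $S_{i,i}$. Finally, $D[i]$ does not change after Step 2, and Step 3 leaves only options with $D[j]<D[i]$. ∎

**Lemma 2.** *For $1\le t\le n$, we have $F[t]=\min\{D[i]\mid t<i\le n+1\}$. In particular, $F[n]=D[n+1]$.*

*Proof.* Since all parameters are nonnegative, deleting items from either end of a feasible partition keeps it feasible and does not increase its cost.

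By Lemma 1, trying $j$ in round $i$ adds to $D[j]$ the cost of the interval $[j,i-1]$, whose weight is at most $w_0$. Hence every finite $D[i]$ is the cost of a feasible partition of $[1,i-1]$. Deleting the items after $t$ gives $F[t]\le D[i]$ for all $i>t$.

For the reverse inequality, assume $F[t]<\infty$. Let $R[j]$ be the optimal cost for $[j,t]$, with $R[j]=0$ for $j>t$. By the opening observation, $R$ is nonincreasing. Call an index $j\le n+1$ *good* if

$$D[j]+R[j]\le F[t].$$

Index $1$ is good. Let $j$ be the largest good index. If $j>t$, then $D[j]\le F[t]$ and we are done. So suppose $j\le t$.

Let $[j,m-1]$ be the first interval of an optimal partition of $[j,t]$, and put $c=S_{j,m-1}$. Thus $R[j]=c+R[m]$. Let $i\ge m$ be the first index with

$$W_{j,i}>w_0\quad\text{or}\quad s_i\ge c.$$

It exists because of the dummy item, and it satisfies $W_{j,i-1}\le w_0$ and $S_{j,i-1}=c$.

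Since $W_{j,i-1}\le w_0$, option $j$ enters $Q$ in round $j$, and Step 1 does not remove it before round $i$. Step 3 never removes it, because an index $j'>j$ with $D[j']\le D[j]$ would be good. So round $i$ starts with $j$ in $Q$, labeled $c$.

If $W_{j,i}>w_0$, Step 1 tries $j$. Otherwise $c\le s_i$, and Step 2 tries the first option of the run of $j$, whose $D$-value is at most $D[j]$ by Lemma 1. In both cases $D[i]\le D[j]+c$, and therefore

$$D[i]+R[i]\le D[j]+c+R[m]=D[j]+R[j]\le F[t].$$

Thus $i>j$ is good, a contradiction. ∎

**Theorem 1.** *For nonnegative inputs, $F[1],\dots,F[n]$ and an optimal partition, if a feasible one exists, can be computed in $O(n)$ time.*

*Proof.* Store each run as a doubly linked list with a single label, and store $Q$ as a doubly linked list of runs, discarding a run when it becomes empty. Obtain $W_{j,i}$ from prefix sums. Trying the first option of a run, removing an option at either end of $Q$, and concatenating two runs each take $O(1)$ time.

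By Lemma 1, labels do not increase from head to tail. So the runs in Steps 2 and 4 form a suffix of $Q$, which we scan from the tail. Each of them disappears in the same round, by being emptied or merged. A round therefore takes $O(1)$ time, plus $O(1)$ for each option or run that disappears. Each round creates at most one option and one run, so the total time is $O(n)$.

By Lemma 2, one backward sweep over $D$ yields all $F[t]$. To obtain the partition, record the option that last decreased each $D[i]$, and follow these records back from $n+1$. ∎

**Remark 1.** The entry $D[t+1]$ can exceed $F[t]$. In Table 1, $D[5]=\infty$ while $F[4]=8$. Thus the optimal costs of the proper prefixes are obtained at the end, whereas the folklore algorithm obtains each one on reading its last item. The algorithm of [1], like ours, reads ahead before reporting them.

### 2.3. Extension to several types of agents

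The most general sequence problem in [1] is the following.

**Problem 1** (Partition and assign). There are $k$ agent types, with thresholds $w_0^{(1)},\dots,w_0^{(k)}$. Item $i$ has a weight $w_i$ and parameters $s_{i,1},\dots,s_{i,k}$. All these numbers are nonnegative. An interval $[j,i]$ may be assigned to type $a$ if $W_{j,i}\le w_0^{(a)}$, and it then costs $\max\{s_{j,a},\dots,s_{i,a}\}$. Partition $[1,n]$ into intervals and assign them to types at minimum total cost.

**Theorem 2.** *Problem 1 can be solved in $O(nk)$ time.*

*Proof.* Keep a single array $D$, and for each type $a$ a queue $Q_a$ that uses $w_0^{(a)}$ and the parameters $s_{i,a}$. In round $i$, perform Steps 1 and 2 on all queues, and then Steps 3 and 4 on all queues. Lemma 1 and the $O(n)$ time bound hold for each queue.

In the proof of Lemma 2, let $F$ and $R$ refer to Problem 1. Deleting end items still preserves feasibility and does not increase cost, since each interval can keep its type. Take $a$ to be the type assigned to $[j,m-1]$ in the optimal solution for $[j,t]$. The rest of that proof applies word for word to $Q_a$. To recover the solution, record the type together with the option. ∎

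The choice $s_{i,a}=c_a s_i$, with nonnegative coefficients $c_a$, gives the other multi-agent problem of [1].

## 3. Summary

We have reproved the linear time bound for Sum-of-Max sequence partition under a Knapsack constraint, together with its multi-agent extension. The simplification comes from not insisting on an optimal value at every prefix during the scan. Intervals are closed late, options are compared by a key that never changes, and the largest good index shows that nothing is lost. It would be interesting to know whether late closing also simplifies the chain partition algorithm of [5].

## References

[1] K. Jin, D. Zhang, C. Zhang, Sum-of-Max partition under a Knapsack constraint, *Computers and Electrical Engineering* 105 (2023) 108521. arXiv:2207.00768.

[2] L. L. Larmore, D. S. Hirschberg, Efficient optimal pagination of scrolls, *Communications of the ACM* 28 (8) (1985) 854–856.

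[3] S.-C. Mu, Y.-H. Chiang, Y.-H. Lyu, Queueing and glueing for optimal partitioning (functional pearl), in: *Proceedings of ICFP*, 2016. doi:10.1145/2951913.2951923.

[4] M. Gordon, Solution notes for *Bookshelf*, USA Computing Olympiad, Gold division. https://www.usaco.org/current/data/sol_bookshelf_gold.html.

[5] R. Luo, T. Zhu, K. Jin, Sum-of-Max chain partition of a tree, 2025. arXiv:2503.11526.

[6] H. Gajewska, R. E. Tarjan, Deques with heap order, *Information Processing Letters* 22 (4) (1986) 197–200.
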